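# Sharp Finite-Sample Bias of Bayesian Structured Mediation Analysis With Unobserved Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the bias of Bayesian mediation analysis when an image mediator and an outcome share unobserved confounders. Xu, Yang and Kang (2024) derived a limit for this bias with $L=o(n)$ basis functions, under eigenvalue conditions on the design and the prior. We replace that limit by a finite-sample formula that allows any $L$, any mean structure of the mediator, any confounding term and any prior covariance. Its accuracy is governed by the residual degrees of freedom $N$, which only have to exceed a logarithmic threshold. With universal constants, the formula gives the bias with error $O(1/N)$, and the bias conditional on the images with error $O(N^{-1/2})$. Both orders are optimal. The result extends to the Natural Indirect Effect (NIE) and the Natural Direct Effect (NDE). We also determine the limiting bias of the two-stage estimator, in any dimension and for a general prior on the confounder effect. It contains a term absent from the earlier formula and can be nonzero without any confounding.

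## 1 Introduction

Image mediation analysis asks how much of the effect of an exposure passes through a high-dimensional mediator such as a brain scan (Lindquist, 2012). Bayesian Image Mediation Analysis (BIMA; Xu et al., 2026) models the spatial effects through Gaussian process (GP) priors and assumes that all confounders are observed. The BASMU framework of Xu, Yang and Kang (2024), hereafter XYK, lets a latent subject-specific effect act on both the image and the outcome. It estimates that effect in a first stage and adjusts for it in a second.

The main theorem of XYK states that the bias of the posterior mean tends to $(H+\sigma_M^2I)^{-1}h^0$ under BIMA and to $(H+\sigma_M^2I)^{-1}(h^0-\widehat h)$ under BASMU. Here $H$ is the second moment of the mean image, and $h^0,\widehat h$ are its cross moments with the true and fitted confounding terms. The theorem requires $L=o(n)$, a well-conditioned design, a lower bound on the prior eigenvalues and a known direct effect. It gives no rate and leaves $\widehat h$ undetermined. These restrictions matter in practice: the simulations of XYK use $L=120$ and $n=300$.

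The underlying problem is ridge regression on a noncentered random matrix, for which three groups of results are available.

The first concerns least squares with errors in variables. Hirshberg (2021) proves concentration around the minimizer of the expected loss. For unconstrained coefficients the error is of order $\sqrt{L/n}$.

The second concerns information-plus-noise matrices (Dozier and Silverstein, 2007; Hachem et al., 2007), and our fixed-point equations come from this literature. Hachem et al. (2013) approximate bilinear forms of the resolvent to order $n^{-1/2}$ when $L\asymp n$ and the normalized mean matrix has bounded norm. Bandeira et al. (2023, Theorem 2.8) allow any mean. Applied directly, their bound has order $1/n$ when $L=O(n)$ and all prior variances are $O(1/n)$, but it grows with $n$ under a fixed GP prior.

The third gives dimension-free formulas for prediction risk (Cheng and Montanari, 2024; Misiakiewicz and Saeed, 2024). It assumes identically distributed observations, and so does not cover fixed subject-specific effects.

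We prove a bias formula whose error has the optimal order simultaneously for all mean matrices, confounding terms and prior covariances, subject to one logarithmic condition. To our knowledge no such bound was available for noncentered designs. The proof reveals the mediator noise along a Brownian path and solves the fixed-point equations again at each time. It borrows from the method of characteristics (von Soosten and Warzel, 2019) and from interpolation between Gaussian and free models (Collins et al., 2022; Bandeira et al., 2023). The main additional ingredient is a stability estimate that stays uniform when the fixed-point equations become nearly singular.

Section 2 presents the framework and the bias analysis, Section 3 treats the two-stage estimator, Section 4 establishes sharpness, and Section 5 concludes. All proofs are in the Supplementary Materials.

## 2 Structured Mediation Framework in Arbitrary Dimension

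We work with coefficients in an orthonormal basis of size $L$, normalized as in the proof of Theorem 1 of XYK. Let $W=(\mathbf X,\mathbf C)\in\mathbb R^{n\times(q+1)}$ contain the exposure and the observed confounders, and have rank $q+1<n$. The mediator and outcome models are

$$
\widetilde M=WA+\boldsymbol\eta+\widetilde Z\Sigma^{1/2},\qquad
\widetilde Y=\widetilde M\theta^0+\mathbf X\gamma+\mathbf C\zeta+U^0+\epsilon_Y. \tag{1}
$$

The matrix $\widetilde Z\in\mathbb R^{n\times L}$ has independent standard normal entries, $\Sigma\succ0$, and $\epsilon_Y\sim\mathcal N(0,\sigma_Y^2I)$ is independent of $\widetilde Z$. The subject effects $\boldsymbol\eta\in\mathbb R^{n\times L}$ and the confounding term $U^0\in\mathbb R^n$ are fixed and arbitrary. BASMU is the case $\Sigma=\sigma_M^2I$, $U^0=\boldsymbol\eta\nu^0$. If $\alpha^\top$ is the first row of $A$, then per unit of exposure the NIE is $\mathcal E=\alpha^\top\theta^0$ and the NDE is $\gamma$.

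We give $(\gamma,\zeta)$ a flat prior. Integrating it out amounts to multiplying (1) by an $m\times n$ matrix $O$ with orthonormal rows and $OW=0$, where $m=n-q-1$. This gives

$$
M=\mu+Z\Sigma^{1/2}\in\mathbb R^{m\times L},\qquad Y=M\theta^0+U+\epsilon, \tag{2}
$$

with $\mu=O\boldsymbol\eta$ and $U=OU^0$. If $(\gamma,\zeta)$ is known, as in the theorem of XYK, then (2) holds with $m=n$, $\mu=WA+\boldsymbol\eta$ and $U=U^0$. Theorem 1 and Corollary 2 cover both cases.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|u\|_P^2=u^\top Pu$.

### 2.1 The Posterior Mean When Omitting Unobserved Confounders

Let the prior be $\theta\sim\mathcal N(0,\sigma_Y^2P^{-1})$ with $P\succ0$. A GP prior with scale $\sigma_\beta^2$ and kernel eigenvalues $D=\operatorname{diag}(\lambda_1,\dots,\lambda_L)$ has $P=(\sigma_Y^2/\sigma_\beta^2)D^{-1}$. Put $Q=(P+M^\top M)^{-1}$. When $U$ is omitted, the posterior mean is $\widehat\theta^B=QM^\top Y$. Its bias given the mediator, which is the quantity studied by XYK, is

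$$
b=\mathbb E(\widehat\theta^B\mid M)-\theta^0=Q(M^\top U-P\theta^0).
$$

Let $H=\mu^\top\mu/m$ and $h=\mu^\top U/m$. Define two scalars $\kappa_1,\kappa_2$ by

$$
B=\Big(H+\kappa_1\Sigma+\frac{P}{m\kappa_2}\Big)^{-1},\qquad
\kappa_1=1-\frac{\operatorname{tr}(HB)}m,\qquad
\kappa_2=1-\frac{\operatorname{tr}(\Sigma B)}m. \tag{3}
$$

**Proposition 1.** *The system (3) has a unique solution in $(0,1]^2$. The number $N=m\kappa_1\kappa_2$ satisfies*

$$
N=m-\operatorname{tr}\{(H+\kappa_1\Sigma)B\}\ \ge\ \max\Big\{m-L,\ \frac{m}{1+\operatorname{tr}\{P^{-1}(H+\Sigma)\}}\Big\}.
$$

We call $N$ the residual degrees of freedom. Write $P'=P/(m\kappa_2)$ and define

$$
\bar b=B(h-P'\theta^0),\qquad
v^2=\min_u\Big\{\frac{\|U-\mu u\|^2}m+\kappa_1\|u\|_\Sigma^2+\|u+\theta^0\|_{P'}^2\Big\}. \tag{4}
$$

The minimum is attained at $\bar b$. The choice $u=-\theta^0$ gives $v^2\le \mathbb E\|M\theta^0+U\|^2/m$, so $v$ is at most the root mean square of the noiseless outcome.

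### 2.2 Finite-Sample Bias Analysis

**Assumption 1.** With $\rho=\operatorname{tr}(\Sigma P^{-1})$ and a sufficiently large universal constant $C_0$,

$$N\ge C_0\log\{m(2+\rho)\}.$$

*Remark.* For a fixed kernel with summable eigenvalues and $\Sigma=\sigma_M^2I$, the quantity $\rho$ is bounded in $L$. By Proposition 1, Assumption 1 then holds for every $\mu$ once $m-L$ exceeds a multiple of $\log m$. It also holds for every $L$ when $m$ is large and $\operatorname{tr}(DH)$ is bounded. In the second case $N\asymp m$.

**Theorem 1.** *There is a universal constant $C$ such that, under Assumption 1, the following hold for every $w\in\mathbb R^L$.*

*(i) The unconditional bias satisfies*

$$|w^\top(\mathbb Eb-\bar b)|\le \frac{Cv}{N}\,(w^\top Bw)^{1/2}.$$

*(ii) The conditional bias satisfies*

$$\mathbb E\{w^\top(b-\bar b)\}^2\le \frac{Cv^2}{N}\,w^\top Bw.$$

*(iii) The posterior covariance $\sigma_Y^2Q$ satisfies*

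$$|m\kappa_2\,\mathbb E(w^\top Qw)-w^\top Bw|\le \frac CN\,w^\top Bw.$$

*Remark.* Part (i) is equivalent to $\|B^{-1/2}(\mathbb Eb-\bar b)\|\le Cv/N$. If $\Sigma=\sigma_M^2I$ and $N\asymp m$, the whole bias function is therefore determined in $L^2$ norm up to $O\{v/(\sigma_Mm)\}$, with no factor depending on $L$.

**Corollary 1.** *Suppose that Assumption 1 holds, $W^\top\boldsymbol\eta=0$ and $W^\top U^0=0$. Give $A$ and $(\gamma,\zeta)$ flat priors. Let $\widehat\alpha,\widehat\gamma$ be the posterior means, with $\widehat\alpha$ computed from the mediator model, and let $\widehat{\mathcal E}=\widehat\alpha^\top\widehat\theta^B$. Then*

$$
\mathbb E\widehat{\mathcal E}-\mathcal E=-(\mathbb E\widehat\gamma-\gamma),\qquad
|\mathbb E\widehat{\mathcal E}-\mathcal E-\alpha^\top\bar b|\le \frac{Cv}N(\alpha^\top B\alpha)^{1/2}.
$$

The orthogonality condition is the identifying constraint that XYK give as their example. To compare with their limit, take $\Sigma=\sigma_M^2I$ and put

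$$
b^*=(H+\sigma_M^2I)^{-1}h,\qquad \theta^*=\theta^0+b^*,\qquad
\mathcal A=\min_u\big\{\|u\|^2_{H+\sigma_M^2I}+\|\theta^*-u\|_P^2/m\big\}.
$$

**Assumption 2.** (i) $\Sigma=\sigma_M^2I$, the prior is a GP prior with positive summable eigenvalues, and the kernel and variance parameters stay fixed as $m\to\infty$. (ii) $\|H\|$ and $\|U\|^2/m$ are bounded. (iii) The vectors $\theta^*$, padded with zeros, stay in a compact subset of $\ell^2$. The dimension $L$ may depend on $m$ in any way.

**Corollary 2.** *(i) If Assumption 1 holds, $\Sigma=\sigma_M^2I$ and $N\ge m/2$, then*

$$
\sigma_M^2\,\mathbb E\|b-b^*\|^2\le C\big\{(1-N/m)\|U\|^2/m+\mathcal A\big\}.
$$

*(ii) Under Assumption 2, $\mathbb E\|b-b^*\|^2$, $\mathbb E\operatorname{tr}Q$ and $\mathbb E\|\widehat\theta^B-\theta^*\|^2$ all tend to zero.*

*Implications.* (a) Under the conditions $L=o(n)$ and $\lambda_L>c_\lambda n^{-1+a_\lambda}$ of XYK, with $\|\theta^0\|$ and $\|U\|^2/m$ bounded, we have $N/m\to1$ and $\mathcal A\le\|P\|\|\theta^*\|^2/m\to0$. Their formula for BIMA follows in mean square, with a rate and with no condition on the singular values of the design. Their formula for BASMU follows on replacing $U$ by $U-\widehat U$, provided that $\widehat U$ is independent of $(Z,\epsilon)$.

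(b) Under Assumption 2, neither $L=o(n)$ nor the lower bound on $\lambda_L$ is needed.

(c) In general $b^*$ is not the bias. Let $H=\Sigma=\sigma_M^2I$, $P=I$ and $L/m\to\varphi\in(0,1)$, with $\|\theta^0\|$ and $\|U\|^2/m$ bounded. Then (3) gives $\kappa_1\to\sqrt{1-\varphi}$, so

$$\mathbb Eb=\frac{2}{1+\sqrt{1-\varphi}}\,b^*+o(1).$$

## 3 Two-stage Estimation

Let $\Sigma=\sigma_M^2I$, use the GP prior for $\theta$, and keep the flat prior on $(\gamma,\zeta)$. The first stage of BASMU gives the rows of $\boldsymbol\eta$ independent $\mathcal N(0,\sigma_\eta^2D)$ priors. Their posterior mean is $\widehat{\boldsymbol\eta}=(\widetilde M-W\widehat A)S$, where $\widehat A$ is the posterior mean of $A$ and

$$S=\sigma_\eta^2D(\sigma_\eta^2D+\sigma_M^2I)^{-1}.$$

Hence $O\widehat{\boldsymbol\eta}=MS$. The second stage fits $Y=M\theta+MS\nu+\epsilon$, where $\nu$ has a prior $\pi$ and is a priori independent of $\theta$. If $\widehat\nu$ is the posterior mean of $\nu$, the posterior mean of $\theta$ is

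$$
\widehat\theta^F=QM^\top(Y-MS\widehat\nu)=\widehat\theta^B-(I-QP)S\widehat\nu. \tag{5}
$$

Let $\Gamma=(\sigma_\beta^2D)^{-1}S$. Let $\nu^*$ be the mean of the probability measure proportional to

$$\exp\big(\nu^\top\Gamma\theta^*-\tfrac12\nu^\top S\Gamma\nu\big)\,\pi(d\nu).$$

Equivalently, $\nu^*$ is the prior expectation of $\nu$ given $\theta+S\nu=\theta^*$.

**Theorem 2.** *(i) Let $\widehat\nu$ in (5) be any statistic for which $\bar\nu=\mathbb E(\widehat\nu\mid M)$ exists, and let $b^F=\mathbb E(\widehat\theta^F\mid M)-\theta^0$. Under Assumption 1, for every $w$,*

$$
\big|w^\top\big[b^F-B\{h-HS\bar\nu-\kappa_1\sigma_M^2S\bar\nu-P'\theta^0\}\big]\big|\le \xi_w\,(1+\|\bar\nu\|^2)^{1/2},
$$

*where $\xi_w$ does not depend on $\widehat\nu$ and*

$$\mathbb E\xi_w^2\le \frac CN\big[v^2+\operatorname{tr}\{S(H+\sigma_M^2I)S\}\big]\,w^\top Bw.$$

*(ii) Let $\widehat\nu$ be the posterior mean. Suppose that Assumption 2 holds and that $\int e^{\delta\|\nu\|^2}\pi(d\nu)$ stays bounded for some $\delta>0$. Then*

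$$\mathbb E\|\widehat\theta^F-\theta^0-(b^*-S\nu^*)\|^2\to0.$$

*Remark.* The condition on $\pi$ holds for a GP prior. It also holds for the voxelwise spike-and-slab prior of XYK when the basis is orthonormal for the uniform measure on the grid. In that case $\|\nu\|^2$ is at most an average of squared $\mathcal N(0,\sigma_\nu^2)$ variables, and Jensen's inequality applies.

*Implications.* (a) For fixed $L$, the fitted term $\widehat U=MS\widehat\nu$ has $\widehat h=\mu^\top\widehat U/m=HS\nu^*+o_p(1)$. The limiting bias is therefore

$$(H+\sigma_M^2I)^{-1}(h-\widehat h-\sigma_M^2S\nu^*).$$

The last term is absent from the formula of XYK. It is the limit of $\sigma_MZ^\top\widehat U/m$, which need not vanish when the same image enters both stages. The term remains when $W$ is absent, so it is not caused by our treatment of $(\gamma,\zeta)$.

(b) If $\pi=\mathcal N(0,\sigma_\nu^2D)$, the limiting bias in coordinate $l$ is

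$$(1-\varpi_l)b_l^*-\varpi_l\theta_l^0,\qquad \varpi_l=\frac{\sigma_\nu^2S_{ll}^2}{\sigma_\beta^2+\sigma_\nu^2S_{ll}^2}.$$

When $U=0$, it is nonzero wherever $\theta_l^0\neq0$.

(c) The limit $\theta^*-S\nu^*$ depends on the truth only through the BIMA limit $\theta^*$. Any reduction in bias thus comes from the priors. This agrees with earlier analyses of substitute confounders that are functions of the treatments (D'Amour, 2019; Imai and Jiang, 2019; Grimmer et al., 2023).

## 4 Sharpness of the Rates

The next example attains both orders of Theorem 1 over the whole admissible range of $N$. In particular, $N$ cannot be replaced by $m$.

**Proposition 2.** *Let $2\le k\le m$, $L=m-k+1$, $\Sigma=I$, $\mu=0$, $U=0$, $\theta^0=w=e_1$ and $P=\operatorname{diag}(k,1/m,\dots,1/m)$. As $k\to\infty$, uniformly in $m$,*

$$
N\sim k,\qquad v^2\,w^\top Bw\to\frac14,\qquad
w^\top(\mathbb Eb-\bar b)\sim-\frac1{8k},\qquad
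\operatorname{Var}(w^\top b)\sim\frac1{8k}.
$$

Here $\rho\le m^2$, so Assumption 1 holds once $k$ exceeds a multiple of $\log m$. The variance statement shows that no other deterministic formula can improve the order in Theorem 1(ii).

## 5 Conclusion and Discussion

Two scalar corrections, $\kappa_1$ and $\kappa_2$, turn the classical omitted-variable formula into one that is accurate to the optimal order in any dimension. For the two-stage estimator, the dependence between the fitted confounder and the mediator noise contributes a bias of constant order.

Our analysis uses Gaussian mediator noise and fixed variance parameters, as does the theorem of XYK. The constants are universal but not optimized. We have not determined whether the logarithm in Assumption 1 can be removed.

# Supplementary Materials

## S1 Notation and Two Lemmas

Replacing $(M,\theta^0,P)$ by $(M\Sigma^{-1/2},\Sigma^{1/2}\theta^0,\Sigma^{-1/2}P\Sigma^{-1/2})$ leaves $\kappa_1,\kappa_2,N,\rho,v$ unchanged. It multiplies $b,\bar b$ by $\Sigma^{1/2}$, and multiplies $B,Q$ by $\Sigma^{1/2}$ on both sides. We may therefore take $\Sigma=I$ in Sections S1–S3. In these sections $C$ denotes universal constants.

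For an $m\times L$ matrix $M$ and scalars $a\ge0$, $c>0$, let

$$
\mathcal J(M)=\begin{pmatrix}0&-M^\top\\M&0\end{pmatrix},\qquad
G=\{\operatorname{diag}(P+aI,cI)+\mathcal J(M)\}^{-1}=\begin{pmatrix}Q&T\\-T^\top&R\end{pmatrix}.
$$

The blocks are

$$
Q=(P+aI+M^\top M/c)^{-1},\qquad T=QM^\top/c,\qquad R=\{cI+M(P+aI)^{-1}M^\top\}^{-1}.
$$

They satisfy $cR=I-MT$. The matrix $Q$ of the main text is the case $(a,c)=(0,1)$. Let $E_1,E_2$ be the projections onto the two blocks.

The identity $G+G^\top=2G\operatorname{diag}(P+aI,cI)G^\top$ gives

$$
Q=QPQ+aQ^2+cTT^\top,\quad R=T^\top PT+aT^\top T+cR^2,\quad cTR-aQT=QPT. \tag{S.1}
$$

In particular,

$$
aQ\preceq I,\quad cR\preceq I,\quad QPQ\preceq Q,\quad cTT^\top\preceq Q,\quad aT^\top T\preceq R,\quad ac\|T\|^2\le1. \tag{S.2}
$$

Differentiating $G$ gives

$$
\begin{gathered}
\partial_a\operatorname{tr}R=\partial_c\operatorname{tr}Q=\|T\|_F^2,\qquad
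\partial_c\operatorname{tr}R=-\operatorname{tr}R^2,\qquad
\partial_a\operatorname{tr}Q=-\operatorname{tr}Q^2,\\
\nabla_M\operatorname{tr}R=-2RT^\top,\qquad \nabla_M\operatorname{tr}Q=-2T^\top Q.
\end{gathered} \tag{S.3}
$$

**Lemma S1.** *For every $M$ and $\tau\in[0,1]$, the equations*

$$
x=\operatorname{tr}R,\qquad y=\operatorname{tr}Q,\qquad a=\tau x,\qquad c=1+\tau y \tag{S.4}
$$

*have a unique positive solution $(x,y)$, which is smooth in $(M,\tau)$. At this solution the linear system*

$$
\begin{pmatrix}1-\tau\|T\|_F^2&\tau\operatorname{tr}R^2\\ \tau\operatorname{tr}Q^2&1-\tau\|T\|_F^2\end{pmatrix}
\begin{pmatrix}\xi_1\\\xi_2\end{pmatrix}=\begin{pmatrix}f_1\\f_2\end{pmatrix} \tag{S.5}
$$

*is nonsingular. Let $f_1,f_2$ be scalars or matrices, let $|\cdot|$ be the absolute value or Frobenius norm, and put $z=1+y$.*

*(a) For all $f_1,f_2$, we have $|\xi_1|/x+|\xi_2|/z\le2c(|f_1|/x+|f_2|/z)$.*

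*(b) If $\tau>0$ and $(f_1,f_2)=(-2RT^\top,-2T^\top Q)$, then $|\xi_1|/x+\tau|\xi_2|/c\le8(acx)^{-1/2}$.*

*(c) If $\tau>0$ and $(f_1,f_2)=(2\operatorname{tr}TRT^\top,2\operatorname{tr}T^\top QT)$, then $|\xi_1|/x+\tau|\xi_2|/c\le8/(ac)$.*

*Proof.* The map $(x,y)\mapsto(\operatorname{tr}R,\operatorname{tr}Q)$ sends $[0,m]\times[0,\rho]$ into itself and has positive values. Brouwer's theorem gives a solution.

Uniqueness is clear for $\tau=0$. For $\tau>0$, suppose that $(a,c)\ne(a',c')$ are two solutions. Let $k>1$ be the largest of $a'/a$, $a/a'$, $c'/c$ and $c/c'$. Exchanging the solutions if necessary, we have $k=\max(a'/a,c/c')$. Then $Q'\succeq Q/k$, so $c'\ge1+(c-1)/k>c/k$. Consequently $R'\prec kR$, so $a'<ka$. These two strict inequalities contradict the choice of $k$.

Put

$$
s=xc(1-\tau\|T\|_F^2),\quad d_1=c\operatorname{tr}T^\top PT,\quad d_2=x+a\operatorname{tr}QPQ,\quad d=\max(d_1,d_2).
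$$

Taking traces in (S.1) and using $ay=xc-x$ gives

$$
s=d_1+c^2\operatorname{tr}R^2=d_2+a^2\operatorname{tr}Q^2,\qquad s\ge d\ge x.
$$

The determinant in (S.5) is $\{s^2-(s-d_1)(s-d_2)\}/(xc)^2\ge sd/(xc)^2>0$. By (S.3), the matrix in (S.5) is the Jacobian of (S.4). The implicit function theorem now gives smoothness, including at $\tau=0$ because $P\succ0$.

For (a), write (S.5) in the variables $(\xi_1/x,\xi_2/z)$ and $(f_1/x,f_2/z)$. The diagonal entries equal $s/(xc)$. Since $\tau z\le c$, the off-diagonal entries satisfy

$$
\frac{\tau z\operatorname{tr}R^2}x\le\frac s{xc},\qquad
\frac{a\operatorname{tr}Q^2}z\le\frac{y-c\|T\|_F^2}z\le\frac s{xc}.
$$

Each entry of the inverse is therefore at most $xc/d\le c$ in absolute value.

For (b) and (c), put $u_1=\xi_1/x$, $u_2=\tau\xi_2/c$, $g_1=cf_1$ and $g_2=af_2$. The system becomes

$$su_1+(s-d_1)u_2=g_1,\qquad (s-d_2)u_1+su_2=g_2.$$

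Cramer's rule gives

$$
|u_1|+|u_2|\le\frac{2|g_1-g_2|}d+\frac{|g_1|+|g_2|}s. \tag{S.6}
$$

In case (b), $|g_j|^2\le4\|T\|^2s\le4s/(ac)$. By (S.1), $g_1-g_2=-2T^\top PQ$, so

$$|g_1-g_2|^2\le4\|QPQ\|\operatorname{tr}T^\top PT\le4d/(ac).$$

In case (c), (S.2) gives $|g_j|\le2s/(ac)$, and (S.1) gives

$$
|g_1-g_2|=2|\operatorname{tr}T^\top QPT|\le2\|T\|\|QP^{1/2}\|_F\|P^{1/2}T\|_F\le2d/(ac).
$$

Substituting in (S.6) proves both claims. ∎

**Lemma S2.** *Let $Q,T,R$ be evaluated at $(M,a,1)$ with $a>0$. Suppose that $\delta\operatorname{tr}R\ge8a$ and $\delta\operatorname{tr}Q\le1/100$. If $M'=M+\sqrt\delta Z$ with $Z$ standard Gaussian, then $P+M'^\top M'\succeq(a/5)I$ with probability at least $1-Ce^{-a/(C\delta)}$.*

*Proof.* We use the Gaussian min-max inequality (Gordon, 1988; Thrampoulidis et al., 2015). For compact index sets, continuous $\psi$, real $t$ and independent standard normal vectors $g,g'$, it states that

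$$
\Pr\Big[\min_u\max_p\{p^\top Zu+\psi(u,p)\}<t\Big]\le
2\Pr\Big[\min_u\max_p\{\|p\|g^\top u+\|u\|g'^\top p+\psi(u,p)\}\le t\Big].
$$

The square root of the smallest eigenvalue of $P+M'^\top M'$ equals

$$\min_{\|u\|=1}\max_{\|p\|\le1}\big\{p^\top M'u+(1-\|p\|^2)^{1/2}\|u\|_P\big\}.$$

The corresponding comparison value is at least

$$
\min_{\|u\|=1}\{F(u)-\sqrt\delta|g^\top u|\},\qquad F(u)^2=\|Mu+\sqrt\delta g'\|^2+\|u\|_P^2.
$$

The following three events hold together with probability at least $1-Ce^{-a/(C\delta)}$.

- $\delta g'^\top Rg'\ge2a$. This follows from $\operatorname{tr}R^2\le\operatorname{tr}R$ and the bound $\Pr(g'^\top Rg'\le\operatorname{tr}R-2\sqrt{t\operatorname{tr}R^2})\le e^{-t}$ of Laurent and Massart (2000), with $t=9\operatorname{tr}R/64$.
- $\sqrt\delta\|Q^{1/2}g\|\le1/4$. The left side has mean at most $1/10$ and is $\sqrt{\delta/a}$-Lipschitz in $g$, so Gaussian concentration applies.
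- $\delta|g^\top Tg'|\le\sqrt a/4$. Given $g$ in the second event, $\delta g^\top Tg'$ is centered normal with variance at most $\delta^2g^\top Qg\le\delta/16$.

For a unit vector $u$, completing the square gives

$$F(u)^2+a=\|u+\sqrt\delta Tg'\|^2_{Q^{-1}}+\delta g'^\top Rg'.$$

On the three events, $F(u)\ge\sqrt a$ and $\|u+\sqrt\delta Tg'\|_{Q^{-1}}\le F(u)$. Hence $\sqrt\delta|g^\top u|\le F(u)/4+\sqrt a/4\le F(u)/2$. The comparison value is then at least $\sqrt a/2>\sqrt{a/5}$. ∎

## S2 Proof of Proposition 1

Take $M=\mu$, $\tau=1$, $x=m\kappa_1\kappa_2$ and $c=1/\kappa_2$. Then $Q=B/(m\kappa_2)$ and $c\operatorname{tr}R=m-\operatorname{tr}(HB)$. Thus (3) is equivalent to (S.4), and Lemma S1 gives existence and uniqueness.

By (3), $N=m\kappa_1-\kappa_1\operatorname{tr}B=m-\operatorname{tr}\{(H+\kappa_1I)B\}\ge m-L$. Finally,

$$
N=\operatorname{tr}R\ge\frac{m^2}{\operatorname{tr}R^{-1}}\ge\frac m{c+\operatorname{tr}(P^{-1}H)},
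$$

and $c\le1+\operatorname{tr}P^{-1}$. ∎

## S3 Proof of Theorem 1

**Step 1: The interpolation.** Let $(Z_t)_{0\le t\le1}$ be an $m\times L$ matrix of independent standard Brownian motions. Put $M_t=\mu+Z_t$ and $\tau=1-t$. Let $(x_t,y_t,a_t,c_t)$ solve (S.4) at $(M_t,\tau)$, and let $G_t$ be the corresponding matrix. Define

$$
\binom{b_t}{r_t}=G_t\binom{-P\theta^0}{U},\qquad
V_t=c_t\|r_t\|^2+a_t\|b_t\|^2+\|b_t+\theta^0\|_P^2.
$$

Write $\bar c=1/\kappa_2$, so that $1<\bar c\le1+\rho$. The endpoints are

$$
x_0=N,\quad z_0=\bar c,\quad Q_0=\frac B{m\kappa_2},\quad b_0=\bar b,\quad V_0=m\kappa_2v^2,\qquad Q_1=Q,\quad b_1=b.
$$

If $V_0=0$, then $U=0$ and $\theta^0=0$, and (i) and (ii) are trivial. Part (iii) does not involve $(U,\theta^0)$. By homogeneity we may therefore assume $V_0=1$ and $w^\top Q_0w=1$, which gives $v^2w^\top Bw=1$.

By Lemma S1, all these quantities are Itô processes. We call the derivative of the quadratic variation the *variance rate*, and we often omit the index $t$.

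Put $d\Delta=\tau(E_1\,dx+E_2\,dy)$. Then

$$
\begin{aligned}
d(G^{-1})&=\mathcal J(dZ)+d\Delta-(xE_1+yE_2)\,dt,\\
\mathcal J(dZ)\,G\,\mathcal J(dZ)&=\{-xE_1-yE_2+\mathcal J(T^\top)\}\,dt.
\end{aligned}
$$

The terms $xE_1+yE_2$ cancel in Itô's formula for the inverse, which leaves

$$
dG=-G\{\mathcal J(dZ)+d\Delta\}G+G\{\mathcal J(T^\top)+\Xi\}G\,dt. \tag{S.7}
$$

Here $\Xi\,dt=\mathcal J(dZ)\,G\,d\Delta+d\Delta\,G\,\mathcal J(dZ)+d\Delta\,G\,d\Delta$. Taking traces of the diagonal blocks shows that $(dx,dy)$ solves (S.5) with right side

$$
\binom{-2\langle RT^\top,dZ\rangle}{-2\langle T^\top Q,dZ\rangle}
+\binom{2\operatorname{tr}TRT^\top}{2\operatorname{tr}T^\top QT}dt
+\binom{\operatorname{tr}E_2G\Xi G}{\operatorname{tr}E_1G\Xi G}dt. \tag{S.8}
$$

**Step 2: The two traces.** Define the deterministic functions

$$
\omega=\tau+\frac1{\bar c},\qquad \ell=\frac1{N\bar c\,\omega^2},\qquad \phi=\ell+\frac1{N^2\omega}.
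$$

Assumption 1 gives

$$
\int_0^1\phi\,dt\le\frac1N+\frac{\log(1+\bar c)}{N^2}\le\frac2N. \tag{S.9}
$$

In this step and the next we work at times when

$$
N/2\le x\le2N,\qquad \bar c/2\le z\le2\bar c,\qquad N\omega\|Q\|\le10^8. \tag{S.10}
$$

Since $c=1-\tau+\tau z\ge1$, we then have $\bar c\omega/3\le c\le2\bar c\omega$. Hence $\|T\|^2\le\|Q\|/c\le C\ell$. Let

$$\Lambda=(N\omega)^{1/2}E_1+(\bar c\omega)^{1/2}E_2,\qquad \widetilde G=\Lambda G\Lambda.$$

The bounds $\operatorname{tr}Q^2\le\|Q\|y$, $\|T\|_F^2\le y/c$ and $\operatorname{tr}R^2\le x/c$, together with (S.2), give

$$
\|\widetilde G\|\le C,\qquad \|\widetilde G\|_F^2\le CN\bar c\omega. \tag{S.11}
$$

Write the martingale parts of $dx/N$ and $dy/\bar c$ as $\langle X_1,dZ\rangle$ and $\langle X_2,dZ\rangle$. We claim that

$$
\|X_1\|_F^2+\|X_2\|_F^2\le C\ell/N, \tag{S.12}
$$

and that the second term of (S.8) contributes at most $C\ell$ to the absolute drifts of $x/N$ and $y/\bar c$.

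If $\tau\ge1/\bar c$, then $1/(ac)\le C\ell$ and $c\le4\tau\bar c$. Both claims follow from Lemma S1(b) and (c).

If $\tau<1/\bar c$, then $c\le4$, and we apply Lemma S1(a). For the first claim we use $\bar c\omega\ge1$ and

$$
\frac{\|RT^\top\|_F^2}{x^2}\le\frac{\|T\|^2}x\le\frac{C\ell}N,\qquad
\frac{\|T^\top Q\|_F^2}{z^2}\le\frac{\|T\|^2\|Q\|}z\le\frac{C\ell}N.
$$

For the second we use $\operatorname{tr}TRT^\top\le x\|T\|^2$ and $\operatorname{tr}T^\top QT\le z\|T\|^2$.

It remains to bound the third term of (S.8). The matrix $\widetilde\Xi=\Lambda^{-1}\Xi\Lambda^{-1}$ equals

$$
\frac{\tau\sqrt\ell}\omega\sum_{j}\{\mathcal J(X_j)\widetilde GE_j+E_j\widetilde G\mathcal J(X_j)\}
+\frac{\tau^2}{\omega^2}\sum_{j,k}\langle X_j,X_k\rangle E_j\widetilde GE_k.
$$

By (S.11) and (S.12), $\|\widetilde\Xi\|\le C\ell$ and $\|\widetilde\Xi\|_F\le C\ell(\bar c\omega/N)^{1/2}$. Therefore

$$
\frac{|\operatorname{tr}E_2G\Xi G|}N+\frac{|\operatorname{tr}E_1G\Xi G|}{\bar c}
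\le\frac{2\|\widetilde G\|\|\widetilde G\|_F\|\widetilde\Xi\|_F}{N\bar c\omega}\le\frac{C\ell}N.
$$

By Lemma S1(a), this term contributes at most $Cc\ell/N\le C/(N^2\omega)$ to the drifts. Thus $x/N$ and $y/\bar c$ have absolute drift and variance rate at most $C\phi$.

**Step 3: Bilinear forms.** We have

$$
\Lambda^{-1}\mathcal J(\cdot)\Lambda^{-1}=\sqrt\ell\,\mathcal J(\cdot),\qquad
\Lambda^{-1}d\Delta\,\Lambda^{-1}=\frac\tau\omega\Big(E_1\frac{dx}N+E_2\frac{dy}{\bar c}\Big).
$$

For fixed vectors $p,p'$, put $\chi=\|\Lambda G^\top p\|\,\|\Lambda Gp'\|$. By (S.7) and Step 2,

$$
p^\top Gp'\text{ has absolute drift at most }C\phi\chi\text{ and variance rate at most }C\phi\chi^2. \tag{S.13}
$$

These are pointwise bounds on the coefficients of (S.7), so they hold simultaneously for all $p,p'$.

Let $\Psi=V+(N/\bar c)\|b_t\|^2$, so that $\Psi_0\le2$. By (S.2) and (S.10), for every $u\in\mathbb R^L$,

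$$
\Big\|\Lambda\binom{\pm b_t}{r_t}\Big\|^2\le3\Psi,\qquad
\Big\|\Lambda G^\top\binom u0\Big\|^2=\Big\|\Lambda G\binom u0\Big\|^2\le Cu^\top Qu.
$$

Take $p=(P\theta^0,U)$ and $p'=(-P\theta^0,U)$. The equations defining $(b_t,r_t)$ give $V=\|\theta^0\|_P^2+p^\top Gp'$ and $G^\top p=(-b_t,r_t)$. Hence (S.13) yields the following bounds.

| Process | Absolute drift | Variance rate |
|---|---|---|
| $u^\top Qu$ | $C\phi\,u^\top Qu$ | $C\phi\,(u^\top Qu)^2$ |
| $u^\top b_t$ | $C\phi\,(\Psi\,u^\top Qu)^{1/2}$ | $C\phi\,\Psi\,u^\top Qu$ |
| $V$ | $C\phi\,\Psi$ | $C\phi\,\Psi^2$ |

Now use $d\|b_t\|^2=2b_t^\top db_t+\operatorname{tr}d\langle b\rangle_t$. Apply the second row with $u=b_t$ to the first term, and with the coordinate vectors to the second. By (S.10),

$$(N/\bar c)^2\,b_t^\top Qb_t\le C\Psi,\qquad (N/\bar c)\operatorname{tr}Q\le2N.$$

It follows that $\Psi$ has drift at most $C_1N\phi\Psi$ and variance rate at most $C\phi\Psi^2$, for a universal $C_1$.

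**Step 4: The exit probability.** Let $\vartheta$ be the first time at which an inequality in (S.10) becomes an equality, or $w^\top Q_tw=2$, or $\Psi_t=3e^{2C_1}$. Set $\vartheta=1$ if there is no such time. With $\Theta=m(2+\rho)$, we show that

$$
\Pr(\vartheta<1)\le C\Theta^{-8}. \tag{S.14}
$$

By (S.9), the stopped processes $x/N$, $z/\bar c$ and $w^\top Qw$ have total drift and quadratic variation at most $C/N$. They all start at 1.

The stopped process $\Psi_t\exp(-C_1N\int_0^t\phi)$ has nonpositive drift and quadratic variation at most $C/N$. It starts at a value at most 2, and it is at least 3 if $\Psi_t=3e^{2C_1}$.

For large $C_0$, the exponential inequality for continuous martingales therefore bounds the probability of an exit through $x$, $z$, $w^\top Qw$ or $\Psi$ by $Ce^{-N/C}$.

Consider an exit through $\|Q\|$. Put $\tau_1=10^{-4}/\bar c$ and $t_1=1-\tau_1$. No such exit occurs while $\tau\ge\tau_1/2$, because then $N\omega\|Q\|\le N\omega/a\le2\omega/\tau<10^8$.

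For the remaining times, condition on the path up to $t_1$, on the event $\vartheta>t_1$. Let $a_*=a_{t_1}/32$, and let $Q_*,R_*$ be the blocks at $(M_{t_1},a_*,1)$. Since $Q_*\preceq32Q_{t_1}$, we have $\operatorname{tr}Q_*\le64\bar c$. Lowering $c$ to 1 increases $R$. Moreover, at $c=1$ and $a\ge a_*$, (S.2) and (S.3) give $\partial_a\operatorname{tr}R\le\operatorname{tr}Q_*$. Thus

$$\operatorname{tr}R_*\ge x_{t_1}-64\bar c\,a_{t_1}\ge x_{t_1}/2.$$

Every $\delta\in[\tau_1/2,\tau_1]$ therefore satisfies the hypotheses of Lemma S2, with $a_*/\delta\ge N/64$. For each fixed $t\in[1-\tau_1/2,1]$, we obtain $P+M_t^\top M_t\succeq(a_*/5)I$ outside an event of probability $Ce^{-N/C}$.

Divide this time interval into $k=\lceil\Theta^{10}\rceil$ equal parts, and let $t'$ be the left endpoint of the part containing $t$. By Doob's inequality for fourth moments,

$$\sup_t\|(Z_t-Z_{t'})P^{-1/2}\|_F\le1/2$$

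outside an event of probability $Ck(m\rho/k)^2\le C\Theta^{-8}$. When this bound holds, the triangle inequality gives $P+M_t^\top M_t\succeq(P+M_{t'}^\top M_{t'})/4$.

For $t\le\vartheta$ in this interval, $c\le2$ and $\omega\le2/\bar c$. Outside the exceptional events, we conclude that

$$N\omega\|Q_t\|\le40N\omega/a_*\le5120\cdot10^4<10^8.$$

The total failure probability is at most $C\Theta^{10}e^{-N/C}+C\Theta^{-8}$. This proves (S.14) for large $C_0$.

**Step 5: Conclusion.** Put $J=w^\top(b_1-b_0)$ and $J'=w^\top(b_\vartheta-b_0)$. The table in Step 3 and (S.9) give

$$
|\mathbb EJ'|\le C/N,\qquad \mathbb EJ'^2\le C/N,\qquad |\mathbb Ew^\top Q_\vartheta w-1|\le C/N. \tag{S.15}
$$

To remove the stopping, let $F=2+m\rho+2\|Z_1P^{-1/2}\|_F^2$. We have $NI\preceq m\rho P$ and $\mu^\top\mu\preceq2M_1^\top M_1+2Z_1^\top Z_1$. Hence $Q_0^{-1}\preceq FQ_1^{-1}$, and in particular $w^\top Q_1w\le F$.

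The vector $b_1$ minimizes $\|U-M_1u\|^2+\|u+\theta^0\|_P^2$. Evaluating this quadratic at $b_0$ gives

$$
\|b_1-b_0\|_{Q_1^{-1}}^2\le\|U-M_1b_0\|^2+\|b_0+\theta^0\|_P^2\le2\bar c+2\|Z_1b_0\|^2.
$$

Therefore $J^2\le F(2\bar c+2\|Z_1b_0\|^2)$. Since $\|b_0\|^2\le1/N\le1$, each factor has $L^4$ norm at most $C\Theta$. Thus $\mathbb EJ^4\le C\Theta^4$. By (S.14) and the Cauchy–Schwarz inequality,

$$
\mathbb E\big[(J^2+|J|+|J'|+w^\top Q_1w+w^\top Q_\vartheta w)\,\mathbf 1\{\vartheta<1\}\big]\le C/\Theta\le C/N.
$$

The stopped and unstopped quantities agree when $\vartheta=1$. Together with (S.15), this proves (i), (ii) and (iii). ∎

## S4 Proofs of the Corollaries

**Proof of Corollary 1.** The vector $\widehat\alpha^\top$ is the first row of $(W^\top W)^{-1}W^\top\widetilde M$. It has mean $\alpha^\top$, and it is independent of $(M,Y)$ because $OW=0$. Hence $\mathbb E\widehat{\mathcal E}-\mathcal E=\alpha^\top\mathbb Eb$.

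The estimator $\widehat\gamma$ is the first entry of $(W^\top W)^{-1}W^\top(\widetilde Y-\widetilde M\widehat\theta^B)$. It equals $\gamma-\widehat\alpha^\top(\widehat\theta^B-\theta^0)$ plus a centered variable, so its bias is $-\alpha^\top\mathbb Eb$. Apply Theorem 1(i) with $w=\alpha$. ∎

**Proof of Corollary 2(i).** We have $\kappa_1,\kappa_2\ge N/m\ge1/2$, so $\|B\|\le2/\sigma_M^2$. Direct calculation gives

$$\bar b-b^*=(1-\kappa_1)\sigma_M^2Bb^*-BP'\theta^*.$$

The vector $b^*$ minimizes $\|U-\mu u\|^2/m+\sigma_M^2\|u\|^2$, so $\sigma_M^2\|b^*\|^2\le\|U\|^2/m$. The vector $BP'\theta^*$ minimizes $\|u\|^2_{H+\kappa_1\sigma_M^2I}+\|\theta^*-u\|_{P'}^2$, whose minimum is at most $2\mathcal A$. Thus $\sigma_M^2\|BP'\theta^*\|^2\le4\mathcal A$. These bounds control $\bar b-b^*$.

Inserting $b^*-u$ in (4) and minimizing over $u$ gives $v^2\le\|U\|^2/m+2\mathcal A$. Summing Theorem 1(ii) over coordinates gives

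$$\sigma_M^2\,\mathbb E\|b-\bar b\|^2\le Cv^2m(1-\kappa_2)/N\le Cv^2(1-N/m).$$

Combining the estimates proves the claim. ∎

**Proof of Corollary 2(ii).** Here and in the proof of Theorem 2(ii), constants may depend on the fixed quantities in the assumptions. Proposition 1 gives $\kappa_1,\kappa_2\ge N/m\ge c_1$ for some $c_1>0$. In particular, Assumption 1 holds for large $m$. By dominated convergence,

$$
\frac{\operatorname{tr}B}m\le\sum_{l=1}^\infty\Big(mc_1\sigma_M^2+\frac{\sigma_Y^2}{\sigma_\beta^2\lambda_l}\Big)^{-1}\to0.
$$

Hence $N/m\to1$ by Proposition 1, and $\mathbb E\operatorname{tr}Q\to0$ by Theorem 1(iii).

In the definition of $\mathcal A$, let $u$ be the part of $\theta^*$ beyond coordinate $k$. Letting $m\to\infty$ and then $k\to\infty$ gives $\mathcal A\to0$, by compactness. Part (i) now gives $\mathbb E\|b-b^*\|^2\to0$. Finally, $\operatorname{Cov}(\widehat\theta^B\mid M)\preceq\sigma_Y^2Q$, so $\mathbb E\|\widehat\theta^B-\theta^*\|^2\to0$. ∎

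## S5 Proof of Theorem 2

**Proof of Part (i).** By (5), $b^F=b-(I-QP)S\bar\nu$. Since $I-BP'=B(H+\kappa_1\sigma_M^2I)$, the vector in square brackets equals

$$(b-\bar b)+(QP-BP')S\bar\nu.$$

Take $\xi_w^2=\{w^\top(b-\bar b)\}^2+\sum_l\{w^\top(QP-BP')Se_l\}^2$. The first inequality is then the Cauchy–Schwarz inequality.

The vector $-(QP-BP')Se_l$ is $b-\bar b$ for the problem with $U=0$ and $\theta^0=Se_l$. That problem has the same $B$ and $N$, and its value of $v^2$ is at most $e_l^\top S(H+\sigma_M^2I)Se_l$. Apply Theorem 1(ii) to each term of $\xi_w^2$. ∎

**Proof of Part (ii).** Integrating out $\theta$ gives the working model $Y\mid\nu\sim\mathcal N(MS\nu,\sigma_Y^2R^{-1})$, where $R=(I+MP^{-1}M^\top)^{-1}$. We have $M^\top RY=P\widehat\theta^B$ and $M^\top RM=P-PQP$. Up to a constant, the log likelihood of $\nu$ is therefore

$$
\mathcal L(\nu)=\nu^\top\Gamma\widehat\theta^B-\tfrac12\nu^\top(S\Gamma-\sigma_Y^2\Gamma Q\Gamma)\nu.
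$$

The matrix in parentheses lies between $0$ and $S\Gamma$. Also $\|S\|\le1$ and $\|\Gamma\|\le\sigma_\eta^2/(\sigma_\beta^2\sigma_M^2)$ for every $L$.

Put $\mathcal L^*(\nu)=\nu^\top\Gamma\theta^*-\frac12\nu^\top S\Gamma\nu$ and $K=1+\|\widehat\theta^B\|$. Both $\mathcal L$ and $\mathcal L^*$ lie between $-CK\|\nu\|-C\|\nu\|^2$ and $CK\|\nu\|$. By Jensen's inequality, $\int e^{\mathcal L}d\pi$ and $\int e^{\mathcal L^*}d\pi$ are at least $e^{-CK}$. Moreover,

$$
|e^{\mathcal L(\nu)}-e^{\mathcal L^*(\nu)}|\le C\big(\|\widehat\theta^B-\theta^*\|\,\|\nu\|+\|Q\|\,\|\nu\|^2\big)e^{CK\|\nu\|}.
$$

Integrate this bound against $(1+\|\nu\|)\pi(d\nu)$. Corollary 2(ii) and the moment condition on $\pi$ give $\|\widehat\nu-\nu^*\|\to0$ in probability.

Jensen's inequality under the posterior also gives

$$
e^{\delta\|\widehat\nu\|^2/2}\le e^{CK}\int e^{\delta\|\nu\|^2/2+CK\|\nu\|}\,\pi(d\nu)\le e^{CK^2},
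$$

so $\|\widehat\nu\|\le CK$. By (5),

$$
\widehat\theta^F-(\theta^*-S\nu^*)=(\widehat\theta^B-\theta^*)-S(\widehat\nu-\nu^*)+\sigma_Y^2Q\Gamma\widehat\nu.
$$

The right side tends to zero in probability. Its norm is at most $CK$, because $\|Q\|\le\|P^{-1}\|\le C$. By Corollary 2(ii), $K^2$ is uniformly integrable. The convergence therefore holds in mean square. ∎

## S6 Proof of Proposition 2

The identity in Proposition 1 reads

$$N=k-\frac N{N+k}+\frac{m-k}{mN+1}.$$

It gives $|N-k|\le1$, and then $N=k-\frac12+O(1/k)$. Hence

$$
w^\top\bar b=-\frac k{k+N}=-\frac12-\frac1{8k}+O(k^{-2}),\qquad
v^2\,w^\top Bw=\frac{kN}{(k+N)^2}\to\frac14.
$$

Write $M=(g,Z')$, where $g$ is the first column. The Schur complement formula gives

$$
w^\top b=-\frac k{k+g^\top(I+mZ'Z'^\top)^{-1}g}=-\frac k{k+\chi_k^2+\xi}.
$$

Here $\chi_k^2$ is the squared norm of the projection of $g$ onto the kernel of $Z'^\top$, and $\xi\ge0$. The inverse Wishart mean gives

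$$\mathbb E\xi\le\frac{\mathbb E\operatorname{tr}(Z'^\top Z')^{-1}}m=\frac{m-k}{m(k-1)}\le\frac1{k-1}.$$

Dropping $\xi$ changes $w^\top b$ by at most $\min(1,\xi/k)$, whose first two moments are $O(k^{-2})$.

Finally, $k/(k+\chi_k^2)=\frac12(1+u)^{-1}$ with $u=(\chi_k^2-k)/(2k)\ge-\frac12$. This variable has mean $0$, variance $1/(2k)$, and third and fourth moments of order $k^{-2}$. A Taylor expansion yields

$$\mathbb E(w^\top b)=-\frac12-\frac1{4k}+O(k^{-2}),\qquad \operatorname{Var}(w^\top b)\sim\frac1{8k}.$$

Subtracting $w^\top\bar b$ completes the proof. ∎
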